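\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\be}{\bar\eta}
\newcommand{\tw}{\widetilde w}

\begin{document}
\title{A Short Convergence Proof for Random Barzilai-Borwein Step Sizes,
and the Limits of Hedging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Random Barzilai-Borwein Step Sizes}
\institute{}
\maketitle

\begin{abstract}
Wang, Yang and Peng state linear convergence rates for mini-batch SARAH and
mS2GD with random hedge Barzilai-Borwein step sizes (RHBB and RHBB+). These
theorems are false as printed: there are quadratics that satisfy all their
hypotheses and on which the methods diverge in mean square. We give a one-page
proof of a corrected main theorem. For strongly convex components, a controlled
first step and a small hedge, it yields the printed MB-SARAH rate, for the last
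iterate and under the printed parameter condition. With uniform sampling, the
hedge weight may be as large as $1+1/(10\kappa)$, where $\kappa$ is the
condition number, while the weight $1+5/\kappa$ can already cause divergence.
The proof follows one quantity, the squared search direction divided by a power
of the step size. For arbitrary hedge weights we prove linear convergence of all
four algorithms at weaker rates, provided that the steps are damped enough and
the second curvature batch is at least as large as the first.
\keywords{Variance reduction \and random Barzilai-Borwein method \and
last iterate \and importance sampling \and counterexample}
\end{abstract}

\section{Introduction}
Consider the finite-sum problem
\begin{equation}
\min_{w\in\mathbb R^d}P(w)=\frac1n\sum_{i=1}^n f_i(w),\qquad n\ge2,
\end{equation}
with smooth and strongly convex components. SVRG \cite{svrg}, SARAH
\cite{sarah} and their mini-batch forms mS2GD \cite{ms2gd} and MB-SARAH
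\cite{mbsarah} solve it at a linear rate once a constant step size has been
tuned. Tan et al.\ \cite{tan} and Li et al.\ \cite{tunefree} instead compute one
Barzilai-Borwein (BB) step size \cite{bb} per epoch. The random rule RBB of Yang
et al.\ \cite{rbb,rbbsarah} computes one at every iteration. Wang, Yang and Peng
\cite{source} extrapolate between two random BB quotients, which gives the hedge
rule RHBB and its importance sampling version RHBB+.

We take Theorem 2 of \cite{source}, on MB-SARAH, as the main theorem, and also
treat its companion Theorem 3, on mS2GD. The proofs in \cite{source} replace the
step size by its upper bound in a descent term, where a lower bound is needed.
They identify the error of the last iterate with the average error over an
epoch. They also apply the strong convexity of $P$ to a mini-batch. These gaps
cannot be filled, because both statements are false. \emph{We therefore do not
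prove the theorems in their printed generality.} We refute them and prove
corrected versions.

The closest valid arguments concern constant step sizes. Nguyen et al.\
\cite{sarah} bound the error of the recursive estimator by the decrease of its
norm; see \cite{note} for a recent short account. Li, Ma and Giannakis \cite{l2s}
combine this with the geometric decay of the estimator to treat the last
iterate. We use both ideas. If one simply inserts the smallest possible BB step,
as is done for epochwise steps in \cite{tan,tunefree}, the rate loses a factor
$\kappa$. The weight that avoids this loss is the one ingredient we believe to
be new. Different potentials for secant step sizes appear in \cite{adgd} and,
for BB on quadratics, in \cite{yangyuan}.

Our results are the following.
\begin{enumerate}
\item[1)] Theorem \ref{t1} and Corollary \ref{c1} give the printed MB-SARAH rate
for small hedges. This includes the RBB rate stated in
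\cite[Theorem 2]{rbbsarah}. The proof needs no function values, no descent
lemma and no averaging of iterates.
\item[2)] Theorems \ref{t2} and \ref{t3} cover large hedges, where steps can be
negative, for both MB-SARAH and mS2GD. Theorem \ref{t1} does not depend on them.
\item[3)] Section \ref{sec:ex} refutes Theorems 1--3 of \cite{source}, and shows
that our restriction on the RHBB hedge is sharp up to a constant factor.
\end{enumerate}

\section{Common Assumptions and Inequalities}
Let $w_*$ minimize $P$, and write $\Delta(w)=P(w)-P(w_*)$ and $\kappa=L/\mu$.

\smallskip\noindent\textbf{Assumption 1 (Smoothness).}
Every $\nabla f_i$ is $L$-Lipschitz.

\smallskip\noindent\textbf{Assumption 2 (Strong convexity).}
Every $f_i$ is $\mu$-strongly convex, $\mu>0$.

\smallskip
Assumption 2 is Assumption 2b of \cite{source}, which imposes it only for RHBB+.
Example \ref{e4} shows that strong convexity of $P$ alone is not enough for RHBB.

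We quote only textbook facts \cite[Section 2.1]{nesterov}. Let $f$ be $L$-smooth
and $\mu$-strongly convex, and put $r=w-w'$ and $y=\nabla f(w)-\nabla f(w')$. Then
\begin{gather}
\mu\|r\|^2\le r^Ty,\qquad \|y\|^2\le L\,r^Ty,\label{coco}\\
\|y\|^2+\mu L\|r\|^2\le(L+\mu)\,r^Ty.\label{coco2}
\end{gather}
Theorems \ref{t2} and \ref{t3} also use
\begin{gather}
\tfrac1{2L}\|y\|^2\le f(w)-f(w')-\nabla f(w')^Tr\le\tfrac L2\|r\|^2,
\label{smooth}\\
\mu\|w-w_*\|^2\le2\Delta(w)\le\|\nabla P(w)\|^2/\mu.\label{pl}
\end{gather}
Finally, let vectors $y_1,\dots,y_n$ have mean $y$ and variance
$\sigma^2=\frac1n\sum_i\|y_i\|^2-\|y\|^2$. Their mean $y_S$ over a uniform subset
$S$ of size $b$ satisfies
\begin{equation}\label{var}
\E\|y_S-y\|^2=\delta\sigma^2,\qquad \delta=\frac{n-b}{b(n-1)}.
\end{equation}
To see this, expand the square and note that $(y_i-y)^T(y_j-y)$ has mean
$-\sigma^2/(n-1)$ over the pairs $i\ne j$.

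\section{Motivation}
\subsection{Random Barzilai-Borwein Rules and Importance Sampling}
For consecutive iterates put
\[
r_k=w_k-w_{k-1},\qquad y_{k,i}=\nabla f_i(w_k)-\nabla f_i(w_{k-1}).
\]
Let $y_k$ and $y_{k,S}$ be the means of the $y_{k,i}$ over all $i$ and over
$i\in S$. The curvature of $P$ along the last move is
$\lambda_k=r_k^Ty_k/\|r_k\|^2\in[\mu,L]$.

The rules of \cite{source} draw two batches $S_1,S_2$ of sizes $b_1,b_2$. For
RHBB they are uniform subsets, and $q_i=1/n$. For RHBB+ they are sampled from a
distribution $Q=(q_i)$ with $q_i>0$. We read this as independent draws, so that
\[
z_j=\frac1{b_j}\sum_{i\in S_j}\frac{y_{k,i}}{nq_i}\qquad(j=1,2)
\]
has mean $y_k$ under both rules. The step size is
\begin{equation}\label{step}
\eta_k=c\,\bigl(a_kX_k-(a_k-1)Y_k\bigr),\qquad
X_k=\frac{\|r_k\|^2}{r_k^Tz_1},\qquad Y_k=\frac{r_k^Tz_2}{\|z_2\|^2}.
\end{equation}
In the notation of \cite{source}, the hedge weight $a_k$ is
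$\alpha^{h(\sigma_1s+\sigma_2k)}$. The damping $c>0$ is
$\gamma/\max\{b_1,b_2\}$ for MB-SARAH and $\gamma_2/\max\{b_1,b_2\}$ for mS2GD.
RBB is the case $a_k=1$ with uniform sampling. If $r_k=0$, we set $\lambda_k=L$
and $X_k=Y_k=1/L$.

\subsection{Why the Condition Number Cancels}
Take $a_k=1$ and ignore the sampling, so that $\eta_k=c/\lambda_k$. A move
multiplies the squared gradient by about
$\exp(-2c\lambda_k/\lambda_{k-1})$. One ratio $\lambda_k/\lambda_{k-1}$ can be as
small as $1/\kappa$, but the product of these ratios telescopes. So a move that
gains little is followed by a longer step. Dividing the squared direction by a
small power of $\eta_k$ records this exchange. The argument survives sampling
because $1/X_k$ is unbiased and small powers are concave.

\section{Algorithms}
Epoch $s$ starts from $w_0=\tw_{s-1}$ with $v_0=\nabla P(w_0)$ and a prescribed
step size $\eta_0$. It makes $m\ge2$ moves
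\[
w_{k+1}=w_k-\eta_kv_k,\qquad k=0,\dots,m-1,
\]
and returns $\tw_s=w_m$. For $k\ge1$ it draws a uniform subset $S$ of size $b$
and the batches $S_1,S_2$, independently of each other and of the past. It
computes $\eta_k$ from \eqref{step} and sets
\begin{align*}
\text{MB-SARAH:}\quad &v_k=v_{k-1}+y_{k,S},\\
\text{mS2GD:}\quad &v_k=v_0+\tfrac1b\textstyle\sum_{i\in S}
\bigl(\nabla f_i(w_k)-\nabla f_i(w_0)\bigr).
\end{align*}

\begin{remark}
Write $\E_k$ for expectation given all draws before iteration $k$. Under $\E_k$,
the step $\eta_k$ and the direction $v_k$ are independent. In the analysis only,
we continue the recursion past $k=m-1$, with $a_k=a_{m-1}$.
\end{remark}

\section{Convergence Analysis}
Following \cite{source}, let
\[
L_q=\max_i\frac L{nq_i},\qquad \mu_q=\min_i\frac\mu{nq_i},\qquad
\kappa^+=\frac{L_q}{\mu_q},\qquad \mu_r=\frac{\mu_q}\mu\le1 .
\]
Uniform sampling gives $\kappa^+=\kappa$ and $\mu_r=1$, so each statement below
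covers RHBB and RHBB+ together.

\smallskip\noindent\textbf{Assumption 3 (Bounded parameters).}
The numbers $a_k$ and $\eta_0$ are deterministic. In every epoch they satisfy
$1\le\tilde\alpha\le a_k\le\hat\alpha$ and
\[
\frac cL\le\eta_0\le\be:=c\left(\frac{\hat\alpha}{\mu_q}
-\frac{\tilde\alpha-1}{L_q}\right).
\]
Note that $c\le\mu\be\le c\hat\alpha/\mu_r$. The statements in \cite{source} leave
$\eta_0$ free, and the proofs there treat it as $\be$. Some restriction is
unavoidable, since a large first step can make the error arbitrarily large.

\begin{lemma}\label{l1}
Suppose Assumptions 1--3 hold, and put
$\beta_0=c\,(\hat\alpha-(\hat\alpha-1)\kappa^+)\le c$. For $k\ge1$, both $X_k$ and
$Y_k$ lie in $[1/L_q,1/\mu_q]$, and
\[
\E_k[1/X_k]=\lambda_k,\qquad |\eta_k|\le\be,\qquad \eta_k\ge\beta_0X_k .
\]
\end{lemma}
\noindent\emph{Proof.} See Appendix A.

\subsection{MB-SARAH-RHBB and MB-SARAH-RHBB+}
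In our notation, conditions (28) and (29) of \cite{source} both read
\begin{equation}\label{cond}
L\be+m\delta(L\be)^2\le1,
\end{equation}
and both halves of Theorem 2 of \cite{source} assert that
\begin{equation}\label{claim}
\E\|\nabla P(\tw_s)\|^2\le
\left(\frac1{\mu\be(m+1)}\right)^{s}\|\nabla P(\tw_0)\|^2 .
\end{equation}

\begin{theorem}\label{t1}
Suppose Assumptions 1--3 and \eqref{cond} hold. If $\eta_k\ge\beta X_k$ for all
$k\ge1$, with a constant $0<\beta\le c$, then MB-SARAH satisfies
\[
\E\|\nabla P(\tw_s)\|^2\le\left(\frac3{5\beta m}\right)^{s}\|\nabla P(\tw_0)\|^2 .
\]
\end{theorem}
\noindent\emph{Proof.} See Appendix B.

\begin{corollary}\label{c1}
Suppose Assumptions 1--3 and \eqref{cond} hold. The printed bound \eqref{claim}
is valid, for all batch sizes, whenever
\[
\mu_r\bigl(1-(\hat\alpha-1)\kappa^+\bigr)\ge\tfrac9{10}.
\]
For RHBB this means $(\hat\alpha-1)\kappa\le\frac1{10}$. For RBB it always holds.
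\end{corollary}
\begin{proof}
We have
$\beta_0\ge c\hat\alpha\,(1-(\hat\alpha-1)\kappa^+)\ge\frac9{10}\mu\be$.
Apply Theorem \ref{t1} with $\beta=\beta_0$, and use
$\frac2{3m}\le\frac1{m+1}$ for $m\ge2$. \qed
\end{proof}

\begin{remark}\label{same}
If the algorithm is changed so that $S_2=S_1$, then $Y_k\le X_k$ by the
Cauchy-Schwarz inequality, and so $\eta_k\ge cX_k$. The proofs of Lemma \ref{l1}
and Theorem \ref{t1} do not use the independence of $S_1$ and $S_2$. Under
\eqref{cond}, this variant therefore has the factor $3/(5cm)$ for \emph{every}
hedge weight and every $Q$. By Example \ref{e3}, the constant $3/5$ cannot be
lowered below $1/8$, however large the weight.
\end{remark}

With independent batches, a large hedge can produce negative steps. Convergence
then follows from two moment bounds, with constants $p,\theta>0$:
\begin{equation}\label{mom}
\E_k\eta_k\ge p,\qquad \E_k\eta_k^2\le\theta\,\E_k\eta_k\qquad(k\ge0).
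\end{equation}

\begin{lemma}\label{l2}
Under Assumptions 1--3, the bounds \eqref{mom} hold in each of these cases:
\begin{enumerate}
\item[(i)] $\beta_0>0$, with $p=\beta_0/L$ and $\theta=\be$;
\item[(ii)] $b_1\le b_2$, with $p=c/L$ and
$\theta=c\,(\hat\alpha^2+(\hat\alpha-1)^2)/\mu_q$.
\end{enumerate}
\end{lemma}
\noindent\emph{Proof.} See Appendix C.

\begin{theorem}\label{t2}
Suppose Assumptions 1--3 and \eqref{mom} hold, and
$L\theta+m\delta L^2\theta\be\le1$. Then MB-SARAH satisfies
\[
\E\Delta(\tw_s)\le\left(\frac4{\mu pm}\right)^s\Delta(\tw_0).
\]
If $\tw_s$ is instead drawn uniformly from $w_0,\dots,w_m$, then \eqref{claim}
holds with $p$ in place of $\be$.
\end{theorem}
\noindent\emph{Proof.} See Appendix D.

\smallskip
The constants $p,\theta,\be$ in Lemma \ref{l2} are proportional to $c$. Hence, for
any $\hat\alpha$ and any $b_1\le b_2$, a small $c$ and $m=\lceil8/(\mu p)\rceil$
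satisfy the hypothesis and halve the expected gap in every epoch.

\subsection{mS2GD-RHBB and mS2GD-RHBB+}
Theorem 3 of \cite{source} asserts that
$\E\Delta(\tw_s)\le\tilde\rho^{\,s}\Delta(\tw_0)$ if $4L\be<b$ and
\begin{equation}\label{claim3}
\tilde\rho=\frac1{1-4L\be/b}\left(\frac1{\mu\be m}+\frac{2L\be}b\right)<1 .
\end{equation}
Example \ref{e5} refutes this. The following replacement adapts the arguments of
\cite{svrg,tan} to steps of either sign.

\begin{theorem}\label{t3}
Suppose Assumptions 1--3 and \eqref{mom} hold, $L\theta\le1$, and
$\nu:=p(1-2\delta L\theta)>0$. Then mS2GD satisfies
\[
\E\|\tw_s-w_*\|^2\le
\left((1-\mu\nu)^m+\frac{2\delta L^2\be^2}{\mu\nu}\right)^s\|\tw_0-w_*\|^2 .
\]
If $\tw_s$ is instead drawn uniformly from $w_0,\dots,w_{m-1}$, then
\[
\E\Delta(\tw_s)\le
\left(\frac1{\mu\nu m}+\frac{2\delta L\be^2}{\nu}\right)^s\Delta(\tw_0).
\]
\end{theorem}
\noindent\emph{Proof.} See Appendix E.

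\smallskip
In either case of Lemma \ref{l2}, both factors are below $1$ if $c$ is chosen
small and then $m$ large. The calculations of \cite{source} in effect assume a
constant step and a random snapshot, that is, $p=\theta=\be$. In that case Theorem
\ref{t2} gives exactly \eqref{claim}, a result of \cite{mbsarah}. If also
$L\be\le1$ and $4L\be<b$, the second factor in Theorem \ref{t3} is at most
$\tilde\rho$, because $\delta\le1/b$.

\section{Counterexamples}\label{sec:ex}
All examples use uniform sampling and $b=n$. Thus $v_k=\nabla P(w_k)$, and
\eqref{cond} reduces to $L\be\le1$. The hedge weight is a constant $a$, as in the
non-adaptive experiments of \cite{source}. Examples \ref{e1} and \ref{e5} have
$b_1=b_2=1$, so they apply equally to RHBB+ with uniform $Q$.

In Examples \ref{e1}--\ref{e3} we take $n=2$, $\tw_0=(1,0)$ and
\[
f_1(\xi,\zeta)=\tfrac12(\xi^2+\zeta^2),\qquad
f_2(\xi,\zeta)=\tfrac12(\kappa\xi^2+\zeta^2),\qquad\kappa>1.
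\]
The best constants are $\mu=1$ and $L=\kappa$. The iterates stay on the first
axis, where $\xi_{k+1}=(1-H\eta_k)\xi_k$ with $H=(1+\kappa)/2$. A batch of size
one gives the quotient $1$ or $1/\kappa$ with equal probability, and a batch of
size two gives $1/H$. No step below is zero and $H\eta_k<1$, so $r_k\ne0$. The
steps $\eta_1,\eta_2,\dots$ are therefore independent and identically distributed,
and each epoch multiplies $\E\|\nabla P\|^2$ by exactly
\[
R=(1-H\eta_0)^2\,\bigl(\E(1-H\eta_1)^2\bigr)^{m-1}.
\]

\begin{example}[Theorem 2 of {\cite{source}} fails]\label{e1}
Take $\kappa=2$, $b_1=b_2=1$, $c=1/13$, $a=11$, $\tilde\alpha=10.9$,
$\hat\alpha=11.1$ and $\eta_0=1/26$. Then $L\be=12.3/13<1$, so all hypotheses of
that theorem hold, as do Assumptions 1--3. The variable $13\eta_1$ is uniform on
$\{1,\frac12,6,-\frac92\}$, which gives
\[
R=\left(\frac{49}{52}\right)^2\left(\frac{5507}{5408}\right)^{m-1}.
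\]
For $m\ge10$ we have $R>1$, while the factor in \eqref{claim} is below $1/5$.
Since $\E\xi_k^2$ grows geometrically in $k$, a uniformly random snapshot also
diverges for large $m$.
\end{example}

\begin{example}[The hedge restriction has the right order]\label{e2}
Take $\kappa\ge10$, $b_1=2$, $b_2=1$ and
$(\tilde\alpha,a,\hat\alpha)=(1+\frac4\kappa,1+\frac5\kappa,1+\frac6\kappa)$. Take
any $c$ with $L\be\le1$, and $\eta_0=c/L$. Then
\[
\E\eta_1=c\,\frac{4\kappa-(a-1)(\kappa-1)^2}{2\kappa(\kappa+1)}<0 .
\]
Hence $\E(1-H\eta_1)^2>1$, and $R\to\infty$ as $m\to\infty$. So the bound
$\frac1{10}$ in Corollary \ref{c1} cannot be raised to $6$, and the condition
$b_1\le b_2$ cannot be dropped from Lemma \ref{l2}(ii).
\end{example}

\begin{example}[Hedging need not accelerate]\label{e3}
Take $b_1=b_2=2$, $m\ge\hat\alpha\kappa$, $c=1/(2m)$ and $\eta_0=c/H$. Then
$L\be\le1$, and every step equals $c/H$, whatever $a$ is. Thus
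\[
R=(1-c)^{2m}\ge\frac14=\frac1{8cm}.
\]
Moreover $\|\nabla P(w_m)\|^2=2HR\,\Delta(w_0)\ge\frac H2\Delta(w_0)$. Theorem 1
of \cite{source} claims the upper bound $2\Delta(w_0)/(\be(m+1))<4\Delta(w_0)$.
For $\kappa\ge15$ this fails, however small the hedge. So Corollary \ref{c1}
cannot be obtained through that intermediate statement.
\end{example}

\begin{example}[Strong convexity of $P$ is not enough]\label{e4}
Let $f_1=\epsilon w^2/2$ and $f_2=(2-\epsilon)w^2/2$ on $\mathbb R$, with
$0<\epsilon<1$. Then $L=2$ is a smoothness constant and $P$ is $1$-strongly convex.
Take $w_0=1$, $\eta_0=c/2$, $b_1=1$ and $b_2=m=2$, with $c$ small enough for
\eqref{cond} at $\mu=1$. We have $Y_1=1$, and $X_1=1/\epsilon$ with probability
$\frac12$. So the factor $\E w_2^2$ of one epoch tends to infinity as
$\epsilon\to0$, while \eqref{claim} does not depend on $\epsilon$.
\end{example}

\begin{example}[Theorem 3 of {\cite{source}} fails]\label{e5}
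Let $f_i=w^2/2$ for all $i$. Take $n=b=100$, $b_1=b_2=1$, $c=\eta_0=3$ and
$(\tilde\alpha,a,\hat\alpha)=(\frac{11}6,2,\frac{13}6)$. Then $L\be=4$, and
\eqref{claim3} gives $\tilde\rho=\frac{25}{84m}+\frac2{21}<\frac14$. Yet every
step equals $3$, so $w_{k+1}=-2w_k$.
\end{example}

\section{Conclusion}
The MB-SARAH rate of \cite{source} is correct for strongly convex components, a
controlled first step, nearly uniform sampling and a hedge weight within a small
multiple of $1/\kappa$ of $1$. It follows from one weighted contraction and one
variance bound. The rate is false in general, as is the mS2GD rate. For large
hedges, linear convergence is restored by stronger damping when $b_1\le b_2$, and
for MB-SARAH also by using one batch for both quotients. We have not determined
the largest hedge for which \eqref{claim} holds when $b_1=b_2$, and we do not claim
that the rates in Theorems \ref{t2} and \ref{t3} are sharp.

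\appendix
\section*{Appendix}
Each theorem is proved for one epoch with $w_0$ fixed. The bound for $s$ epochs
follows by conditioning on $\tw_{s-1}$ and induction.

\subsection*{A. Proof of Lemma \ref{l1}}
The vector $z_j$ is a gradient difference of
$\frac1{b_j}\sum_{i\in S_j}f_i/(nq_i)$, which is $L_q$-smooth and $\mu_q$-strongly
convex. For $r_k\ne0$, \eqref{coco} and the Cauchy-Schwarz inequality give
\begin{equation}\label{quot}
\frac1{L_q}\le\frac{r_k^Tz_j}{\|z_j\|^2}\le\frac{\|r_k\|^2}{r_k^Tz_j}
\le\frac1{\mu_q},
\end{equation}
and $\E_kz_1=y_k$ gives $\E_k[1/X_k]=\lambda_k$. For $r_k=0$, this identity and the
range of $X_k,Y_k$ hold by convention. Both $\eta_k$ and $-\eta_k$ are therefore at
most $c\,(a_k/\mu_q-(a_k-1)/L_q)\le\be$. Finally $Y_k\le\kappa^+X_k$, so
$\eta_k\ge c\,(a_k-(a_k-1)\kappa^+)X_k\ge\beta_0X_k$. \qed

\subsection*{B. Proof of Theorem \ref{t1}}
Put $\omega=2-L\be\ge1$, $t=\omega\beta$ and $x_k=\eta_{k-1}\lambda_k$. All steps
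lie in $(0,\be]$. Since $\beta\le c\le\mu\be$ and $\omega L\be\le1$, we have
\[
0<t\le1,\qquad \be/\eta_0\le L\be/\beta\le1/t .
\]
We bound the direction $v_m$ and the error $\varepsilon_m$ separately, where
$\varepsilon_k=v_k-\nabla P(w_k)$.

\smallskip\noindent\emph{The direction.}
Expand $v_k=v_{k-1}+y_{k,S}$, using $v_{k-1}=-r_k/\eta_{k-1}$ and \eqref{coco}:
\[
\|v_k\|^2\le\|v_{k-1}\|^2-\Bigl(\frac2{\eta_{k-1}}-L\Bigr)r_k^Ty_{k,S}.
\]
As $\E_k[r_k^Ty_{k,S}]=r_k^Ty_k=\eta_{k-1}x_k\|v_{k-1}\|^2$, we obtain
\begin{equation}\label{dir}
\E_k\|v_k\|^2\le(1-\omega x_k)\|v_{k-1}\|^2\le e^{-\omega x_k}\|v_{k-1}\|^2 .
\end{equation}
Next, $\eta_k\ge\beta X_k$, Jensen's inequality and $u\le e^{u-1}$ give
\[
\E_k\eta_k^{-t}\le(\lambda_k/\beta)^t=\eta_{k-1}^{-t}(x_k/\beta)^t
\le e^{\omega x_k-t}\,\eta_{k-1}^{-t}.
\]
Multiply these two bounds. Since $\eta_k$ and $v_k$ are conditionally independent,
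the unknown $x_k$ cancels:
\[
\E_k\bigl[\eta_k^{-t}\|v_k\|^2\bigr]\le e^{-t}\,\eta_{k-1}^{-t}\|v_{k-1}\|^2 .
\]
Iterate, and use $\eta_m\le\be$, $t^{-t}\le e^{1/e}$ and $e^{-u}\le1/(eu)$:
\begin{equation}\label{vm}
\E\|v_m\|^2\le(\be/\eta_0)^te^{-tm}\|v_0\|^2
\le\frac1\omega\cdot\frac{e^{1/e-1}}{\beta m}\|v_0\|^2 .
\end{equation}

\noindent\emph{The error.}
By \eqref{coco2} and $\|y_k\|^2+\mu L\|r_k\|^2\ge2\sqrt{\mu L}\,r_k^Ty_k$,
\[
\frac1n\sum_i\|y_{k,i}\|^2-\|y_k\|^2\le(\sqrt L-\sqrt\mu)^2\,r_k^Ty_k
\le\frac{L^2\be}{16\mu}\,x_k\|v_{k-1}\|^2,
\]
where the last step uses $\sqrt\mu(\sqrt L-\sqrt\mu)\le L/4$. The error is a
martingale with $\varepsilon_0=0$ and increments $y_{k,S}-y_k$. The first
inequality in \eqref{dir} telescopes to
$\sum_k\E[x_k\|v_{k-1}\|^2]\le\|v_0\|^2/\omega$. Condition \eqref{cond} says
$m\delta L^2\be^2\le\omega-1$. Hence \eqref{var} and $\beta\le\mu\be$ give
\begin{equation}\label{em}
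\E\|\varepsilon_m\|^2\le\frac{\delta L^2\be}{16\mu\omega}\|v_0\|^2
\le\Bigl(1-\frac1\omega\Bigr)\frac1{16\beta m}\|v_0\|^2 .
\end{equation}

\noindent\emph{The gradient.}
Apply the triangle inequality in $L^2$ to $\nabla P(w_m)=v_m-\varepsilon_m$. The
weights $1/\omega$ and $1-1/\omega$ in \eqref{vm} and \eqref{em} sum to $1$, so the
Cauchy-Schwarz inequality gives
\[
\E\|\nabla P(w_m)\|^2\le\Bigl(e^{1/e-1}+\frac1{16}\Bigr)\frac{\|v_0\|^2}{\beta m}
\le\frac3{5\beta m}\|\nabla P(w_0)\|^2,
\]
because $e^{1/e-1}<0.532$. \qed

\subsection*{C. Proof of Lemma \ref{l2}}
In both cases $p\le\eta_0\le\be\le\theta$, which settles $k=0$. For $k\ge1$,
Jensen's inequality gives $\E_kX_k\ge1/\lambda_k\ge1/L$. Case (i) now follows from
$0<\beta_0X_k\le\eta_k\le\be$.

For (ii) we first show that $\E_kY_k\le\E_kX_k$; we may assume $r_k\ne0$. Choose
$b_1$ of the $b_2$ entries of $S_2$ uniformly, and let $z'$ be the corresponding
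mean of the vectors $y_{k,i}/(nq_i)$. Then $z'$ has the law of $z_1$, and its mean
given $S_2$ is $z_2$. By \eqref{quot} and Jensen's inequality,
\[
\E_kY_k\le\E_k\frac{\|r_k\|^2}{r_k^Tz_2}\le\E_k\frac{\|r_k\|^2}{r_k^Tz'}=\E_kX_k .
\]
Hence $\E_k\eta_k\ge c\,\E_kX_k\ge c/L$. Dropping the cross term gives
\[
\eta_k^2\le c^2\bigl(a_k^2X_k^2+(a_k-1)^2Y_k^2\bigr)
\le\frac{c^2}{\mu_q}\bigl(\hat\alpha^2X_k+(\hat\alpha-1)^2Y_k\bigr).
\]
So $\E_k\eta_k^2\le\theta c\,\E_kX_k\le\theta\,\E_k\eta_k$. \qed

\subsection*{D. Proof of Theorem \ref{t2}}
We add the objective gap to a multiple of the estimator error, as in \cite{page}.
Write $g_k=\nabla P(w_k)$, $\varepsilon_k=v_k-g_k$, $p_k=\E_k\eta_k\in[p,\be]$ and
\[
\Delta_k=\E\Delta(w_k),\qquad u_k=\tfrac\be2\,\E\|\varepsilon_k\|^2,\qquad
V_k=\tfrac12\,\E\bigl[p_k\|v_k\|^2\bigr].
\]
By \eqref{smooth}, \eqref{mom}, conditional independence and the identity
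$2g_k^Tv_k=\|g_k\|^2+\|v_k\|^2-\|\varepsilon_k\|^2$,
\begin{equation}\label{desc}
\Delta_{k+1}\le\Delta_k-\tfrac p2\,\E\|g_k\|^2+u_k-(1-L\theta)V_k .
\end{equation}
The error is a martingale, and $\|y_{k+1,i}\|\le L|\eta_k|\|v_k\|$. So \eqref{var}
gives
\[
0\le u_{k+1}-u_k\le\delta L^2\theta\be\,V_k\le(1-L\theta)V_k/m .
\]
Therefore $\Psi_k=\Delta_k+mu_k$ satisfies $\Psi_0=\Delta_0$ and
\begin{equation}\label{psi}
\Psi_{k+1}\le\Psi_k+u_k-\tfrac p2\,\E\|g_k\|^2 .
\end{equation}
In particular $\Psi_{k+1}\le(1+1/m)\Psi_k$, so $u_k\le e\Delta_0/m$ for $k\le m$.
By \eqref{desc} and \eqref{pl}, $\Delta_{k+1}\le(1-\mu p)\Delta_k+e\Delta_0/m$.
Here $\mu p\le1$, because \eqref{mom} implies $p\le\theta$. Thus
\[
\Delta_m\le\Bigl(e^{-\mu pm}+\frac e{\mu pm}\Bigr)\Delta_0
\le\frac4{\mu pm}\,\Delta_0 .
\]
For the random snapshot, sum \eqref{psi} over $k=0,\dots,m$. Since $u_0=0$ and
$u_k$ is nondecreasing, $\sum_{k=0}^mu_k\le mu_{m+1}\le\Psi_{m+1}$. This leaves
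\[
\frac p2\sum_{k=0}^m\E\|g_k\|^2\le\Delta_0\le\frac{\|g_0\|^2}{2\mu},
\]
which is the second assertion. \qed

\subsection*{E. Proof of Theorem \ref{t3}}
Write $g_k=\nabla P(w_k)$ and $D_k=\|w_k-w_*\|^2$. The left inequality in
\eqref{smooth} gives
\[
\frac1n\sum_i\|\nabla f_i(w)-\nabla f_i(w_*)\|^2\le2L\Delta(w),\qquad
g_k^T(w_k-w_*)\ge\Delta(w_k)+\frac{\|g_k\|^2}{2L}.
\]
We have $\E_kv_k=g_k$. The first bound above and \eqref{var} yield
\[
\E_k\|v_k\|^2\le\|g_k\|^2+4\delta L\bigl(\Delta(w_k)+\Delta(w_0)\bigr).
\]
Now expand $D_{k+1}$. Conditional independence gives
\[
\E_kD_{k+1}=D_k-2(\E_k\eta_k)\,g_k^T(w_k-w_*)+(\E_k\eta_k^2)\,\E_k\|v_k\|^2 .
\]
Bound $\E_k\eta_k^2$ by $\be^2$ in the term with $\Delta(w_0)$, and by
$\theta\,\E_k\eta_k$ elsewhere. The coefficient of $\|g_k\|^2$ is nonpositive
because $L\theta\le1$. Hence
\begin{equation}\label{dist}
\E_kD_{k+1}\le D_k-2\nu\Delta(w_k)+4\delta L\be^2\Delta(w_0).
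\end{equation}
Since $2\Delta(w_k)\ge\mu D_k$ and $2\Delta(w_0)\le LD_0$, the right side is at
most $(1-\mu\nu)D_k+2\delta L^2\be^2D_0$, where $0<\mu\nu\le L\theta\le1$.
Iterating proves the first bound. For the second, take expectations in
\eqref{dist}, sum over $k=0,\dots,m-1$, use $D_0\le2\Delta(w_0)/\mu$, and divide by
$2\nu m$. \qed

\end{document}
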